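\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[T1]{fontenc}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newcommand{\ie}{{\it i.e.}}
\newcommand{\ones}{\mathbf 1}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\diag}{\mathop{\bf diag}}
\newcommand{\Tr}{\mathop{\bf tr}}
\newcommand{\dist}{\mathop{\bf dist}}
\newcommand{\Prob}{\mathop{\bf Prob}}
\newcommand{\Expect}{\mathbf{E}}
\newcommand{\up}{\mathsf{P}}
\newcommand{\dn}{\mathsf{C}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Equilibration and the Matrix-Free Complexity\\ of Gaussian Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider recovering a Gaussian vector $x$ from $b=Ax$, with or without noise,
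using only multiplication by $A$ and $A^T$.
The entries of $A$ are independent centered Gaussians.
Their variances can follow any pattern, including a sparse one, provided the row
and column sums are of order one and each variance is at most $1/d$, where $d$
grows faster than every power of the logarithm of the dimension.
We show that for each fixed $t$, the smallest squared error achievable in $t$
rounds of multiplication is given, to within a factor $1+o(1)$, by $t$ steps of a
regularized Sinkhorn-Knopp equilibration of the variances.
The lower bound covers all adaptive randomized algorithms that use $d^{o(1)}$
products, with unlimited computation.
It is attained by a primal-dual method whose step sizes come from the
Sinkhorn-Knopp iterates.
In particular, when the variances are equilibrated, $x$ is isotropic, and there is
no noise, a classical Krylov method is optimal, including the leading constant.
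We also show that for tall equilibrated matrices in this model, no
preconditioners built from $d^{o(1)}$ products, diagonal or not, asymptotically
reduce the condition number, as long as the right preconditioner has bounded
condition number.
\end{abstract}

\section{Equilibration and matrix-free solvers}\label{sec:intro}

A matrix $A\in\reals^{m\times n}$ is equilibrated if its rows have a common
$\ell_2$-norm and so do its columns.
A standard way to prepare a linear system for an iterative solver is to replace
$A$ with an equilibrated matrix $DAE$, where $D$ and $E$ are diagonal.
The scalings can be found with the Sinkhorn-Knopp algorithm \cite{SK}.
Bradley and Murray \cite{BM} and Diamond and Boyd \cite{DB} showed how to
approximate them in the matrix-free setting, where $A$ is available only through
products with $A$ and $A^T$.

The usual case for equilibration rests on two heuristics: that it lowers the
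condition number, and that a lower condition number makes the solver faster.
Diamond and Boyd support the first by proving that equilibration minimizes an
upper bound on the condition number of a square matrix.
They support both with experiments on sparse, badly scaled Gaussian matrices.
This leaves open whether some other use of the same products would do better.
There are many candidates, such as optimal diagonal preconditioners
\cite{QGH,JLM,GQUY}, nondiagonal preconditioners learned by probing, block
methods, and methods that change their scaling as they run.

Known lower bounds do not settle the question.
Lower bounds for solving linear systems with arbitrary randomized matrix-free
algorithms are given in \cite{BHSW,DEM,Sha}; see also \cite{SER,CDL}.
For example, Derezi\'nski, Epperly, and Meyer \cite{DEM} determine the worst-case
complexity for a given condition number to within a factor of about four.
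The hard instances in this line of work rely on rotation invariance, so they say
nothing about matrices with a particular scaling or sparsity pattern.
Exact constants are known for restricted classes of algorithms.
Pedregosa and Scieur \cite{PS} find the best polynomial method for a given
spectral density.
Closest to our work, Celentano, Montanari, and Wu \cite{CMW} and Montanari and Wu
\cite{MW} prove that approximate message passing is optimal among methods that
alternate a fixed number of products with Lipschitz maps.
They allow more general signals and noise than we do, but all entries of their
matrices have the same variance.

In this paper we answer the question for Gaussian matrices with a general pattern
of variances, assuming that the variance in each row is spread over many entries.
The answer is the equilibration algorithm itself.
To leading order, the best error after $t$ rounds of multiplication is the sum of
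the squared column scalings after $t$ regularized Sinkhorn-Knopp steps.
We prove the lower bound for all matrix-free algorithms with a limited number of
products (Theorem~\ref{thm:lower}), and give a method that matches it
(Theorem~\ref{thm:upper}).
We then deduce, within this model, optimality statements for both heuristics
(Theorems~\ref{thm:krylov} and~\ref{thm:cond}).

The lower bound is the main contribution.
A product with $A$ measures each row of the matrix once, and a product with $A^T$
measures each column once.
Without rotation invariance, the two kinds of measurement can nearly cancel, and
an algorithm working in exact arithmetic can amplify what remains.
We show that for every choice of measurements this helps only through a sparse
set of entries and a subspace of small dimension (Lemma~\ref{lem:decouple}).

The matching method is not new.
It is a linear form of approximate message passing \cite{DMM}, and our recursion
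is its state evolution, which has been established for block variance patterns in
\cite{DJM,JM} and studied for general ones in \cite{Hac,BHX}.
We include a short analysis under our own hypotheses.
It is also known that equilibrating the variances leads to the Marchenko-Pastur
spectrum; see \cite{LZK}.

\section{Linear systems via Sinkhorn-Knopp}\label{sec:model}

\subsection{The problem}

We are given a \emph{variance profile} $S\in\reals_+^{m\times n}$, a positive
vector $p\in\reals^n$, and a nonnegative vector $\nu\in\reals^m$.
The random problem instance is
\[
A_{ij}=\sqrt{S_{ij}}\,G_{ij},\qquad x_j=\sqrt{p_j}\,\xi_j,\qquad
\omega_i=\sqrt{\nu_i}\,\zeta_i,\qquad b=Ax+\omega,
\]
where all $G_{ij}$, $\xi_j$, and $\zeta_i$ are independent standard Gaussians.
The goal is to find $\hat x$ with $\|\hat x-x\|_2^2$ small.
When $\nu=0$ we are solving the consistent system $Ax=b$.
The LSQR experiment in \cite{DB} has this form, once its sparsity pattern and
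scalings are fixed.

A \emph{matrix-free algorithm} knows $S$, $p$, and $\nu$, and obtains exact
products of $A$ and $A^T$ with vectors of its choice.
Each choice, and the output, can be any measurable function of a random seed and
of everything seen so far.
The algorithm begins with a \emph{setup phase}, in which it makes products but
does not see $b$. (It might build a preconditioner here.)
It then reads $b$.
From that point its products with $A$ are grouped into batches, and all vectors in
a batch are chosen before any result of that batch is returned.
Products with $A^T$ can be made adaptively before, between, and after the batches.

We say the algorithm has \emph{depth} $t$ if it uses at most $t-1$ batches.
In particular, any algorithm that multiplies by $A$ at most $t-1$ times after
reading $b$ has depth $t$.

\subsection{Regularized Sinkhorn-Knopp}

Starting from $v^0=p$, define
\begin{equation}\label{eq:sk}
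\tau^r=\nu+Sv^r,\qquad s^r=S^T(1/\tau^r),\qquad v^{r+1}=\frac{1}{1/p+s^r},
\qquad r=0,1,\ldots,
\end{equation}
where division of vectors is elementwise.
With $D_{ii}^2=1/\tau_i^r$ and $E_{jj}^2=v_j^r$, this is alternating minimization
over $D$ and $E$ of
\[
\frac12\sum_{i,j}S_{ij}D_{ii}^2E_{jj}^2-\sum_i\log D_{ii}-\sum_j\log E_{jj}
+\frac12\sum_i\nu_iD_{ii}^2+\frac12\sum_jE_{jj}^2/p_j .
\]
The first three terms are the expected value of the equilibration objective in
\cite{DB}, with target norms one.
The last two are a regularizer of the kind used in \cite{FB}.
Without them, (\ref{eq:sk}) is the Sinkhorn-Knopp algorithm applied to $S$.

The recursion respects scaling.
If we replace $A$, $x$, $b$ with $DAE$, $E^{-1}x$, $Db$, for fixed positive
diagonal $D$ and $E$, then $v^r$ becomes $E^{-2}v^r$.

\subsection{Assumptions}

Our bounds involve the depth $t\geq1$, an integer $K\geq\max\{2,t,\log n\}$, and a
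number $d\leq n$.
We assume that for all $i$, $j$, and $r<t$,
\begin{equation}\label{eq:assume}
\begin{array}{c}
S_{ij}\leq 1/d,\qquad (S\ones)_i\leq K,\qquad (S^T\ones)_j\leq K,\qquad m\leq Kn,\\[4pt]
1/K\leq p_j\leq K,\qquad 0\leq\nu_i\leq K,\qquad \tau_i^r\geq 1/K.
\end{array}
\end{equation}
It follows that $s_j^r\leq K^2$ for $r<t$, and that
$1/(2K^2)\leq v_j^r\leq K$ for $r\leq t$.

The number $d$ plays the role of the number of significant entries per row.
Some lower bound on it is needed, since a diagonal system can be solved with one
product.
We assume nothing about where the significant entries are.
Throughout, the constants hidden in $K^{O(1)}$ and $K^{O(t)}$ are absolute.
We have not tried to make them small.

\section{Lower bound}\label{sec:lower}

In this section we show that no matrix-free algorithm with at most $K$ products
improves on the recursion (\ref{eq:sk}) when $d$ is large.
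We write $\Pi_U$ for the orthogonal projection onto a subspace $U$.
Matrices, when viewed as vectors, carry the Frobenius inner product.

\subsection{Gaussian preliminaries}

\paragraph{Adaptive measurements.}
Let $g$ be a standard Gaussian vector.
Suppose we observe $a_1^Tg,\ldots,a_k^Tg$, where each $a_l$ is a measurable
function of the earlier observations, and let $W$ be the span of the $a_l$.
Then, given the observations,
\begin{equation}\label{eq:adaptive}
g\sim\mathcal N(\Pi_Wg,\;I-\Pi_W).
\end{equation}
This standard fact follows by induction, since $a_l$ is constant given the first
$l-1$ observations.
Taking some $a_l$ to be zero covers a procedure that stops adaptively.
The conditional variance of $a^Tg$ is therefore $\dist(a,W)^2$.

\paragraph{Concentration.}
Suppose $0\leq a_l\leq K/d$ and $\sum_la_l\leq K^2$.
Then for $0<\eta\leq1$,
\begin{equation}\label{eq:chi}
\Prob\Big(\Big|\sum_la_l(g_l^2-1)\Big|>\eta\Big)\leq2\exp\big(-\eta^2d/(16K^3)\big).
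\end{equation}
Indeed, by \cite[Lemma~1]{LM} the deviation exceeds
$2\|a\|_2\sqrt u+2\|a\|_\infty u$ with probability at most $2e^{-u}$, and here
$\|a\|_2^2\leq K^3/d$.

\subsection{Separating rows from columns}

A \emph{$k$-row subspace} of $\reals^{m\times n}$ consists of all matrices whose
$i$th row lies in $R_i$ for every $i$, where $R_1,\ldots,R_m$ are subspaces of
dimension at most $k$.
A \emph{$k$-column subspace} is defined in the same way.
Making $k$ products with $A$ reveals the projection of $G$ onto a $k$-row
subspace, and making $k$ products with $A^T$ reveals its projection onto a
$k$-column subspace.

The angle between these subspaces can be arbitrarily small.
The next lemma shows that a row measurement orthogonal to the first is
nevertheless typically almost orthogonal to their sum, if it avoids a few entries.
The proof uses the leverage score argument for uniform sampling of Cohen et
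al.\ \cite{CLM}.

\begin{lemma}\label{lem:decouple}
Let $R$ be a $k$-row subspace and $L$ a $k$-column subspace of
$\reals^{m\times n}$, with $k\geq1$, and let $0<\epsilon<1$.
There is a set $I$ of at most $3\epsilon(m+n)$ rows, and for each $i\notin I$ a
set $X_i$ of at most $8k^3/\epsilon^4$ columns, with the following property.
Suppose that for each $i\notin I$ the matrix $z_i$ is supported on row $i$,
vanishes on the columns in $X_i$, is orthogonal to $R$, and has
$\|z_i\|_F\leq1$. Then
\[
\sum_{i\notin I}\|\Pi_{R+L}z_i\|_F^2\leq3\epsilon(m+n).
\]
\end{lemma}

\begin{proof}
We first choose a set $J$ of columns at random, including each column
independently with probability $\epsilon/k$.
Let $\ell_{ij}$ be the diagonal entry, at coordinate $j$, of the projection onto
the restriction of $R_i$ to the coordinates $J\cup\{j\}$. Then
\begin{equation}\label{eq:lev}
y_j^2\leq\ell_{ij}\big(\|y_J\|_2^2+y_j^2\big)\quad\mbox{for all }y\in R_i,
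\qquad\quad \sum_{j\in J}\ell_{ij}\leq k.
\end{equation}
The number $\ell_{ij}$ is independent of the event $j\in J$, so
$\Expect\sum_{j=1}^n\ell_{ij}\leq k^2/\epsilon$.
By Markov's inequality we can fix $J$ so that
\[
k|J|\leq3\epsilon n,\qquad \sum_{i,j}\ell_{ij}\leq3mk^2/\epsilon.
\]
Put $\ell=k^2/\epsilon^2$.
Let $I_1$ be the set of rows with $\sum_j\ell_{ij}>\ell$, so
$|I_1|\leq3\epsilon m$.
For $i\notin I_1$ let $Y_i=\{j\mid\ell_{ij}>1/2\}$, so $|Y_i|\leq2\ell$.
Let $P$ be the projection that sets to zero the rows in $I_1$ and the entries
$(i,j)$ with $i\notin I_1$, $j\in Y_i$.

The subspace $PL$ is again a $k$-column subspace.
The numbers $\mu_{ij}=\|\Pi_{PL}(e_ie_j^T)\|_F^2$ sum to $\dim PL\leq kn$.
Call an entry large if $\mu_{ij}>\epsilon/(6\ell)$.
There are at most $6k\ell n/\epsilon$ large entries, so the set $I_2$ of rows with
more than $6k\ell/\epsilon^2$ of them has at most $\epsilon n$ elements.
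We take $I=I_1\cup I_2$, and let $X_i$ consist of $Y_i$ and the columns of the
large entries in row $i$.
These sets have the stated sizes.

Next let $L_1$ be the set of matrices in $L$ that vanish on the columns in $J$.
Consider $u=y+w$ with $y\in R$ and $w\in L_1$.
On the columns in $J$ we have $y=u$.
For $i\notin I_1$ and $j\notin Y_i$, the inequality (\ref{eq:lev}) thus gives
$y_{ij}^2\leq2\ell_{ij}\sum_{j'\in J}u_{ij'}^2$.
Summing, we get $\|Py\|_F^2\leq2\ell\|u\|_F^2$, and so
\[
\|Pw\|_F\leq(1+\sqrt{2\ell})\|u\|_F\leq\sqrt{6\ell}\,\|u\|_F.
\]
Since $z_i$ is orthogonal to $R$ and $Pz_i=z_i$,
\[
\langle z_i,u\rangle=\langle z_i,Pw\rangle
\leq\sqrt{6\ell}\,\|\Pi_{PL}z_i\|_F\|u\|_F.
\]
The projection $\Pi_{PL}$ acts on each column separately, and $z_i$ has at most
one nonzero entry per column.
Therefore $\|\Pi_{PL}z_i\|_F^2=\sum_j(z_i)_{ij}^2\mu_{ij}\leq\epsilon/(6\ell)$.
We conclude that $\|\Pi_{R+L_1}z_i\|_F^2\leq\epsilon$.

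Finally, the orthogonal complement of $R+L_1$ in $R+L$ has dimension at most
$k|J|\leq3\epsilon n$.
The $z_i$ are mutually orthogonal, so the squared norms of their projections onto
it sum to at most $3\epsilon n$.
The total is at most $\epsilon m+3\epsilon n$.
\end{proof}

\subsection{The Sinkhorn-Knopp bound}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ for which the following holds.
Assume (\ref{eq:assume}), and suppose that
\[
d\geq K^{Ct}\qquad\mbox{or}\qquad d\geq K^Cn^{4/5}.
\]
Then the output $\hat x$ of any matrix-free algorithm of depth $t$ that makes at
most $K$ products in total satisfies, with probability at least $1-1/n$,
\[
\|\hat x-x\|_2^2\geq(1-1/K)\,\ones^Tv^t.
\]
\end{theorem}

\begin{proof}
We split the columns into classes.
As in the cavity method, we study one class at a time, revealing its columns of
$A$ and all entries of $x$ outside it.
What remains is a linear Gaussian problem, whose conditional variances we compare
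with (\ref{eq:sk}).

\medskip\noindent\emph{Step 1: notation.}
By conditioning on the seed, we can assume the algorithm is deterministic.
By adding empty batches, we can assume it uses exactly $t-1$ of them.
Let $T_0$ be everything it has seen at the end of the setup phase.
For $1\leq r<t$ let $T_r$ be everything it has seen just before the results of
batch $r$ are returned, and let $T_t$ be everything it has seen at the end.
For $r<t$ let $Q_r\subseteq\reals^n$ be the span of the vectors multiplied by $A$
in the setup phase and in batches $1,\ldots,r$.
Let $Q_t$ be the span of $\hat x$.
Then $Q_r$ is determined by $T_r$ and has dimension at most $K$.
For $r<t$, every product with $A$ recorded in $T_{r+1}$ is with a vector in $Q_r$.

We use the parameters
\[
\delta=\frac1{4K^2},\qquad \theta_r=(1-2\delta)^r,\qquad q=40K^5,\qquad
\epsilon=K^{C_1}d^{-1/4},\qquad \Lambda=\frac{8K^3}{\epsilon^4}=8K^{3-4C_1}d.
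\]
Here $C_1$ is a large absolute constant, chosen in step~2, and $C$ is chosen
after $C_1$.
In both cases of the theorem $d\geq K^C$, so we can assume $\epsilon<1$.
Since $t\leq K$, we have $\theta_r\geq1-1/(2K)\geq1/2$ for $r\leq t$.

Fix a partition of the columns into $q$ classes so that
\begin{equation}\label{eq:balanced}
\sum_{j\in B}S_{ij}\leq2K/q\quad\mbox{for every row $i$ and class $B$.}
\end{equation}
Such a partition exists, since by Hoeffding's inequality a uniformly random one
fails with probability at most $mq\exp(-2Kd/q^2)<1$.

Fix a class $B$, and condition on $G_B$ (the columns of $G$ in $B$) and on
$x_{B^c}$.
The vector $g=(\xi_B,G_{B^c},\zeta)$ is still standard Gaussian.
Up to known constants, the entries of $b$ and of all products are adaptively
chosen linear functions of $g$.
By (\ref{eq:adaptive}), $x_B$ is Gaussian given $(T_r,G_B,x_{B^c})$, with
covariance at most $\diag(p_B)$.
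For $j\in B$ let $V_j^r$ be the variance of $x_j$ under this conditioning.
Doing this for every class defines a random vector $V^r\in\reals^n$.
We will bound the deficit
\[
\Delta_r=\sum_{j=1}^n(\theta_rv_j^r-V_j^r)_+.
\]
The setup phase does not depend on $x$, so $V^0=p$ and $\Delta_0=0$.

\medskip\noindent\emph{Step 2: a likely event.}
By (\ref{eq:chi}), with probability at least $1-1/(2n)$ we have
\begin{equation}\label{eq:event1}
\sum_jS_{ij}x_j^2\leq4K^2,\qquad
\frac1{p_j}+\sum_i\frac{A_{ij}^2}{\tau_i^r}\leq\frac{1+\delta}{v_j^{r+1}}
\end{equation}
for all $i$, $j$, and $r<t$.
(For the second inequality take $\eta=\delta/K$, and use $1/v_j^{r+1}\geq1/K$.
The union bound uses $\log n\leq K$ and $d\geq K^C$.)

We claim that with probability at least $1-1/(2n)$,
\begin{equation}\label{eq:event2}
\sum_{j\in B\setminus X}w_j(x_j-c_j)^2\geq\sum_{j\in B}w_jV_j^r-\frac1{q^2}
\end{equation}
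holds for every $r\leq t$, class $B$, vector $c\in Q_r$, set $X$ with
$|X|\leq\Lambda$, and weight vector $w$ that is either a row of $S$ or $\ones/n$.

To see this, fix $r$, $B$, $w$, and $X\subseteq B$, and condition on
$(T_r,G_B,x_{B^c})$, which fixes $Q_r$.
The vector $y=(\sqrt{w_j}\,x_j)_{j\in B}$ is Gaussian.
Its covariance has norm at most $K/d$ and trace $\sum_{j\in B}w_jV_j^r\leq K^2$.
Let $W$ be the span of its mean, the vectors $(\sqrt{w_j}\,c_j)_{j\in B}$ for
$c\in Q_r$, and the unit vectors $e_j$ for $j\in X$.
For every $c\in Q_r$, the left side of (\ref{eq:event2}) is at least
$\|(I-\Pi_W)y\|_2^2$.
This is a weighted sum of squared independent standard Gaussians, of the type in
(\ref{eq:chi}), with mean at least
\[
\sum_{j\in B}w_jV_j^r-(K+\Lambda+1)K/d.
\]
For large $C_1$ and $C$, the subtracted term is at most $1/(2q^2)$.
We apply (\ref{eq:chi}) with $\eta=1/(2q^2)$.
The claim then fails with probability at most
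\[
2(t+1)q(m+1)(n+1)^\Lambda\exp\big(-d/(64K^3q^4)\big).
\]
Since $\log(n+1)\leq2K$, we can choose $C_1$ so that
$\Lambda\log(n+1)\leq d/(128K^3q^4)$, and then $C$ so that this probability is at
most $1/(2n)$.

From now on we assume (\ref{eq:event1}) and (\ref{eq:event2}).
The rest of the proof is deterministic.

\medskip\noindent\emph{Step 3: the row update.}
Fix $r<t$. Call row $i$ \emph{bad} if
$\sum_jS_{ij}(\theta_rv_j^r-V_j^r)_+>1/q$, and let $N_r$ be the number of bad
rows.
The bounds on the column sums and entries of $S$ give
\begin{equation}\label{eq:bad}
N_r\leq qK\Delta_r,\qquad\mbox{and}\qquad N_r=0\ \mbox{ if }\ \Delta_r\leq d/q.
\end{equation}
Fix a class $B$ and a row $i$ that is not bad.
We sum (\ref{eq:event2}) over the other classes, and use (\ref{eq:balanced}) and
$v_j^r\leq K$.
For all $c\in Q_r$ and $|X|\leq\Lambda$ this gives
\begin{equation}\label{eq:row}
\nu_i+\sum_{j\notin B\cup X}S_{ij}(x_j-c_j)^2
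\geq\nu_i+\theta_r\sum_{j\notin B}S_{ij}v_j^r-\frac2q
\geq\theta_r\tau_i^r-\frac{3K^2}q.
\end{equation}

\medskip\noindent\emph{Step 4: accounting for products with $A^T$.}
We keep $r$ and $B$ fixed, and work with matrices whose columns are indexed by
$B^c$.
The products recorded in $T_{r+1}$ reveal the projection of $G_{B^c}$ onto
$U=R+L$, where $L$ is a $K$-column subspace and $R$ is the $K$-row subspace with
\[
R_i=\{(\sqrt{S_{ij}}\,c_j)_{j\notin B}\mid c\in Q_r\}.
\]
Let $f_i$ be the matrix with $i$th row $(\sqrt{S_{ij}}\,x_j)_{j\notin B}$ and
other rows zero.
Then $\|f_i\|_F\leq2K$, and
\[
b_i=\sum_{j\in B}A_{ij}\sqrt{p_j}\,\xi_j+\langle f_i,G_{B^c}\rangle+\sqrt{\nu_i}\,\zeta_i.
\]
For $\lambda\in\reals^m$ write $F\lambda=\sum_i\lambda_if_i$ and
\[
\Psi(\lambda)=\sum_i\nu_i\lambda_i^2+\dist(F\lambda,U)^2.
\]
We will bound $\Psi$ from below on a large subspace.

Apply Lemma~\ref{lem:decouple} with $k=K$.
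Call a row \emph{usable} if it is neither bad nor in $I$.
For usable $i$, let $z_i$ be the component of $f_i$ orthogonal to the span of $R$
and the matrices $e_ie_j^T$, $j\in X_i$.
For other $i$ let $z_i=0$, and write $Z\lambda=\sum_i\lambda_iz_i$.
Each $z_i$ is supported on row $i$, with $\|z_i\|_F\leq2K$ and
$\langle f_i,z_i\rangle=\|z_i\|_F^2$.
By (\ref{eq:row}), usable rows satisfy
$\nu_i+\|z_i\|_F^2\geq\theta_r\tau_i^r-3K^2/q$.
The matrix $y=(I-\Pi_U)Z\lambda$ is orthogonal to $U$, so
\begin{equation}\label{eq:test}
\dist(F\lambda,U)^2\geq2\langle F\lambda,y\rangle-\|y\|_F^2
\geq\|Z\lambda\|_F^2-4K\|\lambda\|_2\|\Pi_UZ\lambda\|_F.
\end{equation}

By the lemma, the squared singular values of the linear map $\Pi_UZ$ sum to at
most $12K^2\epsilon(m+n)$.
At most $12K^2q^2\epsilon(m+n)$ of the singular values can exceed $1/q$.
Let $\mathcal H$ be the subspace of vectors $\lambda$ that are supported on usable
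rows and orthogonal to the corresponding right singular vectors.
Its codimension is at most
\[
h=N_r+13K^2q^2\epsilon(m+n).
\]
For $\lambda\in\mathcal H$, the inequality (\ref{eq:test}) gives
\begin{equation}\label{eq:psi}
\Psi(\lambda)\geq\sum_i\Big(\theta_r\tau_i^r-\frac{5K^2}q\Big)\lambda_i^2
\geq(1-\delta)\theta_r\sum_i\tau_i^r\lambda_i^2,
\end{equation}
where we used $5K^2/q=\delta/(2K)\leq\delta\theta_r\tau_i^r$.

\medskip\noindent\emph{Step 5: the column update.}
By (\ref{eq:adaptive}), a conditional variance is a squared distance to the span
of the measurements.
For $j\in B$ this reads
\[
V_j^{r+1}=\min_{\lambda\in\reals^m}
\Big(\big\|\diag(p_B)^{1/2}(e_j-A_B^T\lambda)\big\|_2^2+\Psi(\lambda)\Big).
\]
Let $\tilde V_j$ be the same minimum taken over $\lambda\in\mathcal H$.
This restriction removes at most $h$ dimensions from the span of the measurements.
The vectors representing $x_j$, $j\in B$, are orthogonal with squared norms
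$p_j\leq K$.
Hence $\tilde V_j\geq V_j^{r+1}$ and
$\sum_{j\in B}(\tilde V_j-V_j^{r+1})\leq Kh$.

To bound $\tilde V_j$, we keep only the $j$th coordinate in the norm, apply
(\ref{eq:psi}), and then minimize over all $\lambda$:
\begin{align*}
\tilde V_j
&\geq\min_{\lambda\in\reals^m}\Big(p_j\Big(1-\sum_iA_{ij}\lambda_i\Big)^2
+(1-\delta)\theta_r\sum_i\tau_i^r\lambda_i^2\Big)\\
&=\Big(\frac1{p_j}+\frac1{(1-\delta)\theta_r}\sum_i\frac{A_{ij}^2}{\tau_i^r}\Big)^{-1}
\;\geq\;\frac{1-\delta}{1+\delta}\,\theta_rv_j^{r+1}\;\geq\;\theta_{r+1}v_j^{r+1}.
\end{align*}
The second line uses (\ref{eq:event1}).
Each class therefore contributes at most $Kh$ to $\Delta_{r+1}$, so
\begin{equation}\label{eq:deficit}
\Delta_{r+1}\leq qKN_r+\gamma,\qquad
\gamma=13K^3q^3\epsilon(m+n)\leq K^{O(1)}nd^{-1/4}.
\end{equation}

\medskip\noindent\emph{Step 6: conclusion.}
Suppose $d\geq K^{Ct}$.
By (\ref{eq:bad}) and (\ref{eq:deficit}) we have
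$\Delta_{r+1}\leq(qK)^2\Delta_r+\gamma$, so
$\Delta_t\leq(qK)^{2t}\gamma\leq n/q$ for large $C$.
Suppose instead that $d\geq K^Cn^{4/5}$.
Then $\gamma\leq d/q$ for large $C$.
By induction no row is ever bad, and $\Delta_t\leq\gamma\leq n/q$.

In either case, we sum (\ref{eq:event2}) over the classes, with $r=t$,
$w=\ones/n$, $c=\hat x$, and $X$ empty. We get
\[
\|\hat x-x\|_2^2\geq\ones^TV^t-n/q\geq\theta_t\ones^Tv^t-2n/q\geq(1-1/K)\ones^Tv^t,
\]
since $\theta_t\geq1-1/(2K)$ and $v_j^t\geq1/(2K^2)$.
\end{proof}

Theorem~\ref{thm:lower} says that a batch of products with $A$ is worth at most
one Sinkhorn-Knopp step, however the batch is chosen and however many of the $K$
products are spent on $A^T$ or on setup.
The first condition on $d$ allows very sparse matrices.
The second allows the depth to grow as a power of $n$, for denser ones.

\section{Primal-dual method}\label{sec:upper}

In this section we describe a method that attains the lower bound when
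$d\geq K^{Ct}$.

\subsection{Sinkhorn-Knopp step sizes}

\paragraph{Method.}
Algorithm~\ref{alg:pd} takes one equilibration step for each solver step.
(The symbol $\circ$ denotes the elementwise product.)
It can be read as a primal-dual method of the type in \cite{CP}, without
extrapolation and with diagonal step sizes $1/(Sv^r)$ and $1/s^r$; this reading
of message passing is due to \cite{RSF}.
Since $x^0=0$, it makes $t-1$ products with $A$ and $t$ with $A^T$, and has
depth~$t$.

\begin{algorithm}
\caption{Primal-dual method with Sinkhorn-Knopp step sizes.}\label{alg:pd}
\begin{algorithmic}
\Require{$b$, $S$, $p$, $\nu$, with $v^0=p$, $x^0=0$, and $\lambda^{-1}=0$.}
\Statex
\For{$r=0,1,\ldots,t-1$}
\State Compute $\tau^r$, $s^r$, and $v^{r+1}$ from (\ref{eq:sk}).
\State $\lambda^r\gets\big(b-Ax^r+(Sv^r)\circ\lambda^{r-1}\big)/\tau^r$.
\State $x^{r+1}\gets v^{r+1}\circ\big(A^T\lambda^r+s^r\circ x^r\big)$.
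\EndFor
\Statex
\Ensure{$x^t$.}
\end{algorithmic}
\end{algorithm}

\paragraph{Convergence rate.}
The error in each coordinate is governed by the corresponding column scaling.
The comparison with a tree in the proof is the standard moment method for
Gaussian band matrices \cite{Shl}.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ for which the following holds.
Assume (\ref{eq:assume}) and $d\geq K^{Ct}$.
Then the output of Algorithm~\ref{alg:pd} satisfies
\[
\Expect(x_j^t-x_j)^2\leq(1+1/K)\,v_j^t,\quad j=1,\ldots,n.
\]
\end{theorem}

\begin{proof}
The error $u^r=x-x^r$ satisfies $u^0=x$ and
\begin{equation}\label{eq:err}
\lambda^r=\frac{\omega+Au^r+(Sv^r)\circ\lambda^{r-1}}{\tau^r},\qquad
u^{r+1}=v^{r+1}\circ\big(x/p-A^T\lambda^r+s^r\circ u^r\big).
\end{equation}
Unroll these equations and average over $x$ and $\omega$.
This writes $\Expect(u_j^t)^2$ as a sum of $2^{O(t)}$ terms of the form
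$\Expect W_{jj}$.
Each $W$ is a product of $2l\leq4t$ factors that alternate between $A^T$ and $A$,
interleaved with $O(t)$ deterministic diagonal matrices of norm at most $K^2$.

We first compare with a tree.
Its vertices are all finite sequences $(j,i_1,j_1,i_2,\ldots)$ that start at $j$
and alternate between column and row indices, with repetitions allowed.
The label of a vertex is its last index, and its children are its extensions by
one index.
An edge whose ends have row label $i'$ and column label $j'$ has weight
$\sqrt{S_{i'j'}}$.
We run (\ref{eq:err}) on the tree, with the weighted adjacency operator in place
of $A$ and $A^T$.
The deterministic vectors are evaluated at labels, and each vertex gets its own
independent copy of $x_{j'}$ or $\omega_{i'}$.

By Wick's formula, $\Expect W_{jj}$ is a sum over the pairings of the $2l$ random
factors.
A closed walk from the root of the tree is specified by a noncrossing pairing of
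its steps, together with a label for each step away from the root.
So the noncrossing pairings sum to the root entry of the same product on the
tree.
For a crossing pairing, identifying paired entries gives a connected multigraph
on the free indices that has $l$ edges and is not a tree.
We bound $S_{i'j'}$ by $1/d$ on the edges outside a spanning tree, and sum over
the indices from the leaves inward using the bounds on the row and column sums.
The pairing contributes at most $K^{O(t)}/d$ in magnitude.
There are at most $(4t)^{2t}\leq K^{O(t)}$ pairings.
Thus $\Expect(u_j^t)^2$ is within $K^{O(t)}/d$ of the variance of $u^t$ at the
root of the tree.

We now compute this variance.
Write the adjacency operator as $\dn+\up$, where $\dn$ takes the weighted sum
over the children of a vertex, and $\up$ takes the weighted value at its parent
(zero at the root).
If $y$ depends only on labels, then $\dn(y\circ\up f)$ equals $(Sy)\circ f$ at row
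vertices and $(S^Ty)\circ f$ at column vertices.
Define $\tilde u^0=x$ and
\[
\tilde\lambda^r=(\omega+\dn\tilde u^r)/\tau^r,\qquad
\tilde u^{r+1}=v^{r+1}\circ(x/p-\dn\tilde\lambda^r).
\]
We claim that
\[
u^r=\tilde u^r-v^r\circ\up\lambda^{r-1},\qquad
\lambda^r=\tilde\lambda^r+(\up u^r)/\tau^r.
\]
The first identity holds for $r=0$.
It gives $\dn u^r=\dn\tilde u^r-(Sv^r)\circ\lambda^{r-1}$, which with
(\ref{eq:err}) proves the second.
The second gives $\dn\lambda^r=\dn\tilde\lambda^r+s^r\circ u^r$, which with
(\ref{eq:err}) proves the first for $r+1$.

At the root we therefore have $u^t=\tilde u^t$.
The values of $\tilde u^r$ and $\tilde\lambda^r$ at a vertex depend only on its
subtree, so the sums that define them have independent terms.
By induction, $\tilde\lambda^r$ has variance $(\nu+Sv^r)/(\tau^r)^2=1/\tau^r$, and
$\tilde u^{r+1}$ has variance $(v^{r+1})^2(1/p+s^r)=v^{r+1}$.
The variance at the root is $v_j^t$.
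Since $v_j^t\geq1/(2K^2)$, the error $K^{O(t)}/d$ is at most $v_j^t/K$ for large
$C$.
\end{proof}

\subsection{Optimal error}\label{sec:regular}

We call a sequence of problems with $n\to\infty$ \emph{regular} if, for a fixed
constant $K_0\geq1$,
\begin{itemize}
\item the row sums of $S$, the column sums of $S$, and the entries of $p$ lie in
$[1/K_0,K_0]$, and the entries of $\nu$ lie in $[0,K_0]$;
\item $S_{ij}\leq1/d$, where $d\leq n$ grows faster than every power of $\log n$.
\end{itemize}
For fixed $t$, the ratio $m/n$ is then bounded and $\tau^0,\ldots,\tau^{t-1}$ are
bounded away from zero.
So both theorems apply for large $n$, with $K=\lfloor d^{1/(Ct)}\rfloor$ and $C$
the larger of their constants.
They show that the optimal squared error, over all algorithms of depth $t$ that
make $d^{o(1)}$ products, is
\[
(1+o(1))\,\ones^Tv^t.
\]

\paragraph{Unknown variances.}
For regular problems the same error is attained, in probability, without knowing
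$S$.
We use the norm estimates of \cite{BM,DB}.
In Algorithm~\ref{alg:pd} we replace each product $Sv$ with the average of the
elementwise square $|A(\sqrt v\circ\sigma)|^2$ over $\lceil\log^2n\rceil$ fresh
random sign vectors $\sigma$, and likewise for $S^T$.
These $d^{o(1)}$ products do not involve $b$, so they belong to the setup phase.

By Bernstein's inequality, with probability tending to one, every entry of each
average is within a factor $1+o(1)$ of the entry of $|A|^2v$.
By (\ref{eq:chi}), the same relation holds between $|A|^2v^r$ and $Sv^r$, and
similarly for the transposes.
Since $|A|^2$ is nonnegative, induction shows that all step sizes are computed to
within a uniform factor $1+o(1)$.
With probability tending to one, $\|A\|_2=O(1)$
\cite[Corollary~2.2 and Lemma~2.5]{BBH} and $\|b\|_2=O(\sqrt n)$.
The output thus changes by $o(\sqrt n)$ in norm.

\section{Applications}\label{sec:apps}

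In this section we take $\nu=0$ and $m=\rho n$, with $\rho\geq1$ fixed.
We say that $S$ is \emph{equilibrated} if $S\ones=\ones$ and
$S^T\ones=\rho\ones$.
For regular problems, the rows and columns of $A$ then have norms $1+o(1)$ and
$\sqrt\rho+o(1)$ with probability tending to one, by (\ref{eq:chi}).
If also $p=\ones$, the recursion (\ref{eq:sk}) becomes
$1/v^{r+1}=1+\rho/v^r$, so
\begin{equation}\label{eq:at}
v^t=\ones/a_t,\qquad a_t=1+\rho+\cdots+\rho^t.
\end{equation}

\subsection{Krylov methods}

Craig's method \cite{Cra,PaS} is the relative of LSQR that minimizes the error
instead of the residual.
For a consistent system, its $t$th iterate is the point nearest to $x$ in the span
of $(A^TA)^rA^Tb$, $r=0,\ldots,t-1$.
It is computed with $t$ products with $A^T$ and $t-1$ with $A$, so it has depth
$t$.

\begin{theorem}\label{thm:krylov}
Consider a regular sequence with $\nu=0$ and $m=\rho n$, and fix $t$.
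Suppose $D^2SE^2$ is equilibrated, where $D$ and $E$ are deterministic diagonal
matrices with diagonal entries in $[1/K_0,K_0]$. Let $M=K_0^5$.
\begin{enumerate}
\item Every algorithm of depth $t$ that makes $d^{o(1)}$ products has
$\|\hat x-x\|_2^2\geq(1/M-o(1))\,n/a_t$, with probability tending to one.
\item Running $t$ iterations of Craig's method on $(DAE)\bar x=Db$, and
multiplying the result by $E$, gives
$\Expect\|\hat x-x\|_2^2\leq(M+o(1))\,n/a_t$.
\end{enumerate}
If $S$ is already equilibrated, $D=I$, $E=I$, and $p=\ones$, both statements hold
with $M=1$.
\end{theorem}

\begin{proof}
We start with the last case.
The first statement follows from Theorem~\ref{thm:lower} and (\ref{eq:at}).
All step sizes in Algorithm~\ref{alg:pd} are now multiples of $\ones$, so its
output lies in the Krylov subspace.
More precisely, $x-x^t=\pi(A^TA)x$ for a deterministic polynomial $\pi$ of degree
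at most $t$ with $\pi(0)=1$.
Theorem~\ref{thm:upper} gives
$\Expect\Tr\pi(A^TA)^2\leq(1+o(1))n/a_t$, and Craig's method does at least as
well as $\pi$.

In general, put $\bar A=DAE$.
The scaled unknown $\bar x=E^{-1}x$ is independent of $\bar A$, and its variances
lie in $[K_0^{-3},K_0^3]$.
Craig's error for the scaled system is at most
$\|\pi(\bar A^T\bar A)\bar x\|_2$, whose mean square is at most
$(K_0^3+o(1))n/a_t$.
Multiplying by $E$ costs a factor of at most $K_0^2$.

For the lower bound, note that when $\nu=0$ the vector $v^t$ is a nondecreasing
function of $p$ that is homogeneous of degree one.
For the scaled problem its entries are therefore at least $K_0^{-3}/a_t$.
For the original problem they are at least $K_0^{-5}/a_t$, and we apply
Theorem~\ref{thm:lower}.
\end{proof}

When $\rho>1$ we have $a_{t+l}\geq\rho^la_t$.
So equilibrating once and then running a Krylov method trails the best matrix-free
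algorithm by a number of iterations that does not depend on $t$.

For square systems with equilibrated $S$ and $p=\ones$, the optimal relative
squared error is $1/(t+1)$.
If $d\geq n^{0.9}$, the second case of Theorem~\ref{thm:lower} extends this lower
bound, up to a factor $1-o(1)$, to all algorithms with at most $n^c$ products and
any depth $t\leq n^c$, for an absolute constant $c>0$.
We have proved the matching upper bound only in the range of
Theorem~\ref{thm:upper}.

\subsection{Condition number}

A better preconditioner would give a faster solver, so the lower bound also limits
preconditioning.
We write $\kappa$ for the ratio of the largest to the $n$th singular value.

\begin{theorem}\label{thm:cond}
Consider a regular sequence with $S$ equilibrated and $m=\rho n$, $\rho>1$.
Let $\kappa_\rho=(\sqrt\rho+1)/(\sqrt\rho-1)$.
Suppose an algorithm makes $d^{o(1)}$ products with $A$ and $A^T$, and returns
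matrices $P_1\in\reals^{m\times m}$ and $P_2\in\reals^{n\times n}$ with
$\kappa(P_2)\leq K_0$.
Then for every $\eta>0$, with probability tending to one,
\[
\kappa(A)\leq\kappa_\rho+\eta,\qquad \kappa(P_1AP_2)\geq\kappa_\rho-\eta.
\]
\end{theorem}

\begin{proof}
The first inequality is a consequence of known results.
Theorem~2.1 of \cite{BBH} compares a self-adjoint Gaussian matrix $X$ with the
operator $X_{\rm free}$ obtained by replacing the independent Gaussians with free
semicircular variables. We apply it to
\[
X=\left[\begin{array}{cc}0&A\\A^T&I\end{array}\right].
\]
It states that, with probability tending to one, the spectrum of $X$ lies within
$O(d^{-1/4}\log^{3/4}n)=o(1)$ of the spectrum of $X_{\rm free}$.
Writing each semicircular variable as a creation operator plus its adjoint gives
$A_{\rm free}=Y_1+Y_2^*$, with $Y_1^*Y_1=\rho I$ and $Y_2^*Y_2=I$.
So the spectrum of $A_{\rm free}^*A_{\rm free}$ lies in
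$[(\sqrt\rho-1)^2,(\sqrt\rho+1)^2]$.
By a Schur complement, every nonzero $\mu$ in the spectrum of $X_{\rm free}$ has
$\mu(\mu-1)$ in this interval.
Each singular value $\sigma$ of $A$ gives an eigenvalue $\mu\geq1$ of $X$ with
$\mu(\mu-1)=\sigma^2$, and the inequality follows.

For the second inequality, fix $\kappa_0\in(1,\kappa_\rho)$, and note that
$\beta=(\kappa_0-1)/(\kappa_0+1)$ satisfies $\beta^2<1/\rho$.
We can therefore fix $t$ with
\[
8\kappa_0^2K_0^2\beta^{2t}<1/(2a_{t+1}).
\]
Take $p=\ones$ and $\nu=0$.
Compute $P_1$ and $P_2$ in the setup phase, run $t$ iterations of LSQR on
$(P_1AP_2)\bar x=P_1b$, and multiply the result by $P_2$.
This is an algorithm of depth $t+1$.
If $\kappa(P_1AP_2)\leq\kappa_0$, the standard conjugate gradient bound shows that
the relative residual of the preconditioned system is at most $2\beta^t$, so
\[
\|\hat x-x\|_2\leq2\kappa_0K_0\beta^t\|x\|_2.
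\]
If also $\|x\|_2^2\leq2n$, which holds with probability tending to one, then
$\|\hat x-x\|_2^2<n/(2a_{t+1})$.
By Theorem~\ref{thm:lower} and (\ref{eq:at}), this has probability at most $1/n$
for large $n$.
Hence $\Prob(\kappa(P_1AP_2)\leq\kappa_0)\to0$.
\end{proof}

The matrices $P_1$ and $P_2$ can be dense, and $P_1$ is unrestricted.
In this model, then, equilibration asymptotically minimizes the condition number
itself, over a class that goes well beyond diagonal scalings.

\section{Variants}

In this section we note two extensions that need no new argument, and one limit of
the model.

\paragraph{Masked products.}
Theorem~\ref{thm:lower} holds for a stronger oracle, which accepts any matrix
$M\in\reals^{m\times n}$ and returns $(A\circ M)\ones$ (counted as a product with
$A$) or $(A\circ M)^T\ones$ (counted as a product with $A^T$).
One such query can read a chosen entry from every row, or multiply a vector by a
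triangular or block diagonal part of $A$.
The only change in the proof is that for $r<t$ each row has its own subspace
$Q_r$, which is used in (\ref{eq:event2}) when $w$ is that row of $S$.
Lemma~\ref{lem:decouple} already allows this.

\paragraph{Regularized least squares.}
When $\nu>0$, we might want to compute the solution $x^\star$ of
\[
\begin{array}{ll}
\mbox{minimize} & \sum_{i}(Az-b)_i^2/\nu_i+\sum_{j}z_j^2/p_j,
\end{array}
\]
with variable $z\in\reals^n$.
Since $x^\star=\Expect(x\mid A,b)$, every algorithm satisfies
\[
\Expect\|\hat x-x^\star\|_2^2=\Expect\|\hat x-x\|_2^2-\Expect\|x^\star-x\|_2^2.
\]
The last term does not depend on the algorithm.
For regular problems and fixed $t$, Algorithm~\ref{alg:pd} is thus optimal for
this task too, up to an additive $o(n)$, among algorithms of depth $t$ that make
$d^{o(1)}$ products.

\paragraph{Other distributions.}
Our lower bound uses Gaussian entries, and it cannot hold for every distribution
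with the same variances.
If $A_{ij}=\pm\sqrt{S_{ij}}$, a single exact product with a generic vector reveals
all the signs.
We do not know whether the bound extends to other continuous distributions, or to
random signs when products are returned in finite precision.

\begin{thebibliography}{99}
\small

\bibitem{BBH}
A.~Bandeira, M.~Boedihardjo, and R.~van Handel.
Matrix concentration inequalities and free probability.
\emph{Inventiones Mathematicae}, 234, 2023. arXiv:2108.06312.

\bibitem{BHX}
Z.~Bao, Q.~Han, and X.~Xu.
A leave-one-out approach to approximate message passing.
arXiv:2312.05911, 2023.

\bibitem{BM}
A.~Bradley and W.~Murray.
Matrix-free approximate equilibration.
arXiv:1110.2805, 2011.

\bibitem{BHSW}
M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth.
The gradient complexity of linear regression.
In \emph{Conference on Learning Theory}, 2020.

\bibitem{CMW}
M.~Celentano, A.~Montanari, and Y.~Wu.
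The estimation error of general first order methods.
In \emph{Conference on Learning Theory}, 2020. arXiv:2002.12903.

\bibitem{CP}
A.~Chambolle and T.~Pock.
A first-order primal-dual algorithm for convex problems with applications to
imaging.
\emph{Journal of Mathematical Imaging and Vision}, 40, 2011.

\bibitem{CDL}
S.~Chewi, J.~de Dios Pont, J.~Li, C.~Lu, and S.~Narayanan.
Query lower bounds for log-concave sampling.
\emph{Journal of the ACM}, 71, 2024.

\bibitem{CLM}
M.~Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford.
Uniform sampling for matrix approximation.
In \emph{Innovations in Theoretical Computer Science}, 2015.

\bibitem{Cra}
E.~Craig.
The $N$-step iteration procedures.
\emph{Journal of Mathematics and Physics}, 34, 1955.

\bibitem{DEM}
M.~Derezi\'nski, E.~Epperly, and R.~Meyer.
The matrix-vector complexity of $Ax=b$.
arXiv:2602.04842, 2026.

\bibitem{DB}
S.~Diamond and S.~Boyd.
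Stochastic matrix-free equilibration.
arXiv:1602.06621, 2016.

\bibitem{DJM}
D.~Donoho, A.~Javanmard, and A.~Montanari.
Information-theoretically optimal compressed sensing via spatial coupling and
approximate message passing.
arXiv:1112.0708, 2011.

\bibitem{DMM}
D.~Donoho, A.~Maleki, and A.~Montanari.
Message-passing algorithms for compressed sensing.
\emph{Proceedings of the National Academy of Sciences}, 106, 2009.

\bibitem{FB}
C.~Fougner and S.~Boyd.
Parameter selection and pre-conditioning for a graph form solver.
arXiv:1503.08366, 2015.

\bibitem{GQUY}
W.~Gao, Z.~Qu, M.~Udell, and Y.~Ye.
Scalable approximate optimal diagonal preconditioning.
arXiv:2312.15594.

\bibitem{Hac}
W.~Hachem.
Approximate message passing for sparse matrices with application to the
equilibria of large ecological Lotka-Volterra systems.
\emph{Stochastic Processes and their Applications}, 170, 2024.

\bibitem{JLM}
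A.~Jambulapati, J.~Li, C.~Musco, K.~Shiragur, A.~Sidford, and K.~Tian.
Structured semidefinite programming for recovering structured preconditioners.
arXiv:2310.18265, 2023.

\bibitem{JM}
A.~Javanmard and A.~Montanari.
State evolution for general approximate message passing algorithms, with
applications to spatial coupling.
arXiv:1211.5164, 2012.

\bibitem{LZK}
B.~Landa, T.~Zhang, and Y.~Kluger.
Biwhitening reveals the rank of a count matrix.
\emph{SIAM Journal on Mathematics of Data Science}, 4, 2022.

\bibitem{LM}
B.~Laurent and P.~Massart.
Adaptive estimation of a quadratic functional by model selection.
\emph{Annals of Statistics}, 28, 2000.

\bibitem{MW}
A.~Montanari and Y.~Wu.
Statistically optimal first order algorithms: A proof via orthogonalization.
arXiv:2201.05101, 2022.

\bibitem{PaS}
C.~Paige and M.~Saunders.
LSQR: An algorithm for sparse linear equations and sparse least squares.
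\emph{ACM Transactions on Mathematical Software}, 8, 1982.

\bibitem{PS}
F.~Pedregosa and D.~Scieur.
Acceleration through spectral density estimation.
In \emph{International Conference on Machine Learning}, 2020.

\bibitem{QGH}
Z.~Qu, W.~Gao, O.~Hinder, Y.~Ye, and Z.~Zhou.
Optimal diagonal preconditioning.
\emph{Operations Research}, 73, 2025. arXiv:2209.00809.

\bibitem{RSF}
S.~Rangan, P.~Schniter, and A.~Fletcher.
On the convergence of approximate message passing with arbitrary matrices.
In \emph{IEEE International Symposium on Information Theory}, 2014.

\bibitem{Sha}
O.~Shamir.
A simple complexity lower bound for solving $Ax=b$.
arXiv:2609.10874, 2026.

\bibitem{Shl}
D.~Shlyakhtenko.
Random Gaussian band matrices and freeness with amalgamation.
\emph{International Mathematics Research Notices}, 1996.

\bibitem{SER}
M.~Simchowitz, A.~El Alaoui, and B.~Recht.
Tight query complexity lower bounds for PCA via finite sample deformed Wigner law.
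In \emph{Symposium on Theory of Computing}, 2018.

\bibitem{SK}
R.~Sinkhorn and P.~Knopp.
Concerning nonnegative matrices and doubly stochastic matrices.
\emph{Pacific Journal of Mathematics}, 21, 1967.

\end{thebibliography}

\end{document}
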